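# Three-term matrix equations and inexact search directions are as hard as general sparse linear systems, a reduction and proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any nonsingular linear system with $N$ nonzero coefficients is reduced to a matrix equation $W_1XW_1+W_2XW_2+W_3XW_3=C$ with positive definite $W_i$ of order $n=N^{1/2+o(1)}$, at a polynomial loss in conditioning. It is also reduced to logarithmically many inexact interior-point search directions for semidefinite programs with two Lyapunov inequalities of that order. A worst-case cost of $n^{4-c}$ for either task, with $c>0$ and subpolynomial dependence on conditioning, would therefore give a subquadratic solver for all polynomially conditioned sparse systems. Under the $k$-cycle hypothesis, the log-determinants of these equations cannot be computed to inverse polynomial accuracy in time $n^{4-c}$.

**Keywords:** LMI optimization; Interior-point methods; Matrix equations; Computational complexity.

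---

When the variable of a semidefinite program is an $n\times n$ matrix, applying the constraint operator typically costs $O(n^3)$ operations, whereas factorizing the equations for the search direction costs $O(n^6)$. This gap motivated the iterative solvers in [19] and [8]. Infeasible methods with inexact directions were analyzed in [4] and by Harju and Hansson [9]. The hope is to obtain a direction at about the cost of applying the operator. This has been achieved for one single-input Kalman-Yakubovich-Popov constraint [20], and for low-rank solutions under regularity assumptions [6].

The same question is long-standing in numerical linear algebra. Two-term Sylvester equations are solved in $O(n^3)$ operations [3], but no comparable general method is known for three terms. See [16] for a survey and [13] for recent iterative methods.

In this report we show that both questions contain the problem of solving general sparse linear systems with $n^{2-o(1)}$ nonzeros. The conjugate gradient method solves a system with $N$ nonzeros in $O(N^2)$ exact operations, and we know of no general method with a smaller exponent. An $O(n^3)$ method for three terms, or for directions meeting the loose tolerance of [9], would lower that exponent to $3/2$. The reductions are unconditional and concern the worst case. The resulting lower bounds are conditional.

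## 1 Optimization problem

The Euclidean (Frobenius) norm is denoted by $\|\cdot\|_F$, and the induced norm of a matrix or linear operator by $\|\cdot\|$. Operations are counted in exact real arithmetic with comparisons and square roots. Fix $\omega\in[2,3]$ such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations.

Let $\mathcal A$ be an injective linear map from a Euclidean space $\mathcal X$ into a space of symmetric matrices. The primal and dual problems are

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal A(x)+M_0=S,\ \ S\succeq0,$$

$$\max\ -\langle M_0,Z\rangle\quad\text{s.t.}\quad \mathcal A^*(Z)=c,\ \ Z\succeq0 .$$

### 1.1 Two model problems

Two special cases with $\mathcal X=\mathbb S^n$, the symmetric matrices of order $n$, will be used:

$$\text{(I)}\quad \mathcal A(P)=\operatorname{diag}(P,P,P),\qquad\qquad \text{(II)}\quad \mathcal A(P)=\operatorname{diag}(P,\mathcal L(P)).$$

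Here $\mathcal L(P)=-FP-PF$ with $F\prec0$ diagonal. Problem I imposes three lower bounds on $P$. Problem II imposes Lyapunov inequalities for the two stable diagonal matrices $-I/2$ and $F$.

### 1.2 Structured operators

**Definition 1.1** An *atom* on $\mathbb R^{q\times q}$, $q\ge2$, is either a map $X\mapsto UXV$, or a linear map whose $q^2\times q^2$ matrix has at most $q^2$ nonzeros. An operator $\mathcal G$ is *structured of order $q$* if it is given by a formula made of sums, compositions and $K$ occurrences of atoms. It has *bound* $\kappa\ge2$ if all entries in the data have modulus at most $\kappa$ and $\|\mathcal G^{-1}\|\le\kappa$.

Throughout, $K$ is fixed and implied constants may depend on it. A structured operator can be applied in $O(q^\omega)$ operations, its adjoint is structured, and $\|\mathcal G\|\le(2q^2\kappa^2)^K$. A nonsingular matrix with $N$ nonzeros, padded with an identity block, is structured of order $O(\sqrt N)$.

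**Definition 1.2** A semidefinite program is *structured of order $q$* if $\mathcal X$ is a subspace of $\mathbb R^{q\times q}$ with a structured orthogonal projector, and $\mathcal A:\mathcal X\to\mathbb S^q$ is the restriction of a structured operator.

This covers linear matrix inequalities with a fixed number of matrix variables and terms. It also covers all programs of order $q$ with $O(q^2)$ nonzero constraint coefficients.

## 2 Interior-point method

First the search directions of [9] are recalled. Then it is described how a routine that computes them can be used to solve an arbitrary structured system.

### 2.1 Inexact search directions

Let $z=(x,S,Z)$ with $S,Z\succ0$, and let $\nu$ be $\langle Z,S\rangle$ divided by the order of $S$. Write $\operatorname{sym}X=(X+X^T)/2$. For a nonsingular scaling matrix $R$, put $\mathcal H(X)=\operatorname{sym}(R^{-1}XR)$. Define $F_p=\mathcal A(x)+M_0-S$ and $F_d=\mathcal A^*(Z)-c$. The iterates in [9] stay in the neighborhood $\Omega$ given by

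$$\|F_p\|_F\le\beta\nu,\qquad \|F_d\|_F\le\beta\nu,\qquad \eta\nu I\preceq\mathcal H(ZS)\preceq\gamma\nu I,$$

where $\beta>0$ and $0<\eta<1\le\gamma$. The residuals of a direction $\Delta z$, with $\Delta S$ and $\Delta Z$ symmetric, are defined by

$$\mathcal A(\Delta x)-\Delta S=-F_p+e_p,\tag{1}$$

$$\mathcal A^*(\Delta Z)=-F_d+e_d,\tag{2}$$

$$\mathcal H(\Delta Z\,S+Z\Delta S)=\sigma\nu I-\mathcal H(ZS)+e_c.\tag{3}$$

**Definition 2.1** Fix $\beta>0$, $\epsilon\in(0,1)$ and $\sigma\in(0,1/2)$. A direction is *admissible* if $\|(e_p,e_d,e_c)\|_F\le\epsilon\sigma\beta\nu/2$ for some nonsingular $R$.

For $W\succ0$ define the normal operator $\mathcal N(X)=\mathcal A^*(W\mathcal A(X)W)$. Take $W=\operatorname{diag}(W_1,W_2,W_3)$ in Problem I and $W=\operatorname{diag}(W_3,W_4)$ in Problem II. This gives

$$\mathcal N_{\rm I}(X)=W_1XW_1+W_2XW_2+W_3XW_3,\tag{4}$$

$$\mathcal N_{\rm II}(X)=W_3XW_3+\mathcal L\big(W_4\mathcal L(X)W_4\big).\tag{5}$$

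**Definition 2.2** These operators are *split* if each $W_i$ is block diagonal with two blocks of order $n/2$.

A split operator acts separately on the blocks $X_{11}$, $X_{22}$ and $X_{12}$. Its action on $X_{12}\in\mathbb R^{n/2\times n/2}$ is denoted by $\mathcal N_{12}$.

### 2.2 Solving linear systems with search directions

To *halve the residual* of $\mathcal G(X)=C$ means to find $X$ with $\|\mathcal G(X)-C\|_F\le\|C\|_F/2$. By iterative refinement, $O(\log(1/\varepsilon))$ halvings give relative residual $\varepsilon$.

#### 2.2.1 Algorithm

The input is a structured $\mathcal G$ with bound $\kappa$ and a right-hand side $C$. Either model problem may be used.

1. Put $\delta=\frac14(2q^2\kappa^2)^{-K}$. Construct $W$, $F$ and the maps $\mathcal I$, $\mathcal O$ of Lemma 3.3 below. Choose $\lambda>0$ with $\lambda\|W\|\|\mathcal A\|\le1$ and $1/\lambda\le(q\kappa)^{O(1)}$. Set $Y=0$.
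2. Compute $B=\mathcal I(C)-\mathcal N_{12}(Y)$. Let $\Lambda_0$ be the bound on $\|\mathcal N_{12}^{-1}\|$ from Lemma 3.3. If $\Lambda_0\|B\|_F\le\delta\|C\|_F$, return $\mathcal O(Y)$.
3. Put $\rho=\beta/(\sqrt2\|B\|_F)$ and $\hat B=\rho\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$.
4. Define the point $x=0$, $Z=\lambda W$, $S=Z^{-1}$ and the data $M_0=S$, $c=\mathcal A^*(Z)-\hat B$.
5. Obtain an admissible direction $\Delta z$ at this point.
6. Set $Y:=Y+(\lambda^2/\rho)\Delta x_{12}$ and return to step 2.

The point in step 4 has $ZS=I$, $\nu=1$, $F_p=0$ and $\|F_d\|_F=\beta$. Hence it is in $\Omega$ for every scaling matrix.

## 3 Hardness

That a special class of linear systems can be as hard as all sparse systems was shown for Laplacian-like classes by Kyng and Zhang [11]. The difficulty here is that $N$ arbitrary coefficients must fit into three Kronecker terms of order about $\sqrt N$.

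Several ingredients are known. That one $n\times n$ matrix product contains $n^{2-o(1)}$ independent scalar products goes back to Ruzsa and Szemerédi [15], using the sets of Behrend [2]; see also Strassen [17]. The routing uses Beneš networks [5], in the spirit of [18]. Packing many matrices into a few block matrices is familiar from wild classification problems [7]. Detecting subgraphs by log-determinants was done for triangles in [12].

### 3.1 Hardness of inexact search directions

The theorems rest on four lemmas.

**Definition** A *program* of width $m$ and length $T\ge1$ is a sequence of steps

$$X_t=\sum_{s<t}U_{ts}X_sV_{ts},\qquad t=1,\dots,T,$$

on $m\times m$ matrices, with input $X_0$ and output $X_T$. Let $\Phi_{ts}$ map a perturbation added to $X_s$ to the resulting change in $X_t$, with $\Phi_{tt}$ the identity. The *gain* is the largest of all $\|U_{ts}\|$, $\|V_{ts}\|$ and $\|\Phi_{ts}\|$. The program *computes* an operator on $\mathbb R^{q\times q}$, $q\le m$, if its output is that operator applied to the leading $q\times q$ corner of $X_0$, padded with zeros.

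**Lemma 3.1** Let $\mathcal G$ be structured of order $q$, a power of two, with bound $\kappa$. Then $\mathcal G$ is computed by a program of width at most $q\,2^{O(\sqrt{\log q})}$, length $O(\log^3q)$ and gain at most $(q\kappa)^{O(1)}$. The program can be found in $q^{2+o(1)}$ operations.

**Proof** See Section 3.2.

In the next two lemmas $\mathcal G$ is structured of any order $q$ with bound $\kappa$, and $\delta\in(0,1)$. Put $\Gamma=q\kappa/\delta$. The map $\mathcal O$ extracts the leading $q\times q$ corner of a matrix, so that $\mathcal O^*$ pads with zeros.

**Lemma 3.2** In $q^{2+o(1)}$ operations one can construct a diagonal matrix $D$ and matrices $U,V$ of order $\mu\le q\,2^{O(\sqrt{\log q})}$ such that

$$\mathcal M(Y)=DY-YD+UYV\tag{6}$$

is nonsingular and

$$\|\mathcal O\mathcal M^{-1}\mathcal O^*-\mathcal G^{-1}\|\le\delta,\qquad \big|\ln|\det\mathcal M|-\ln|\det\mathcal G|-a\big|\le\delta .$$

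The number $a$ is given explicitly by the construction. The norms of $D$, $U$, $V$ and $\mathcal M^{-1}$ are at most $\Gamma^{O(1)}$.

**Proof** See Section 3.3.

**Lemma 3.3** In $q^{\omega+o(1)}$ operations one can construct split operators (4) and (5) of order $n\le q\,2^{O(\sqrt{\log q})}$, and a linear map $\mathcal I$, such that both operators satisfy

$$\|\mathcal O\mathcal N_{12}^{-1}\mathcal I-\mathcal G^{-1}\|\le\delta,\qquad \big|\ln\det\mathcal N_{12}-2\ln|\det\mathcal G|-a'\big|\le\delta .\tag{7}$$

In each case $a'$ is given explicitly. The matrices $W_1,W_2,W_4$ are diagonal. The norms of $W_i^{\pm1}$, $F^{\pm1}$, $\mathcal I$ and $\mathcal N_{12}^{-1}$ are at most $\Gamma^{O(1)}$, and $\mathcal I$ can be applied in $O(n^\omega)$ operations.

**Proof** See Section 3.4.

**Lemma 3.4** The algorithm in Section 2.2.1 uses $O(\log(q\kappa))$ admissible directions and halves the residual of $\mathcal G(X)=C$.

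**Proof** Consider one pass and put $E=\Delta Z+Z\Delta SZ-(\sigma-1)Z$. Since $ZS=I$, equation (3) reads $\mathcal H(ES)=e_c$. With $\tilde E=R^{-1}ER^{-T}$ and $\tilde S=R^TSR$, this is $\operatorname{sym}(\tilde E\tilde S)=e_c$. In an orthonormal eigenbasis of $\tilde S$, with eigenvalues $s_i>0$,

$$\|S^{1/2}ES^{1/2}\|_F^2=\operatorname{Tr}(\tilde E\tilde S\tilde E\tilde S)=\sum_{i,j}s_is_j\tilde E_{ij}^2\le\sum_{i,j}\Big(\frac{s_i+s_j}2\Big)^2\tilde E_{ij}^2=\|e_c\|_F^2 .$$

Hence $\|E\|_F\le\|Z\|\|e_c\|_F$, whatever $R$ is. Apply $\mathcal A^*$ to the definition of $E$ and use (1) and (2). This gives

$$\lambda^2\mathcal N(\Delta x)=\hat B+(\sigma-1)\mathcal A^*(Z)+e,\qquad e=\mathcal A^*(E+Ze_pZ)-e_d .$$

We have $\|\mathcal A\|\ge1$ and $\|\mathcal A\|\|Z\|\le1$. Therefore

$$\|e\|_F\le\|e_c\|_F+\|e_p\|_F+\|e_d\|_F\le\frac{\sqrt3\,\beta}4<\frac12\|\hat B\|_F .$$

The matrix $\mathcal A^*(Z)$ has a zero $(1,2)$ block. Taking that block of the equation gives

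$$\big\|\mathcal N_{12}\big((\lambda^2/\rho)\Delta x_{12}\big)-B\big\|_F\le\|B\|_F/2 .$$

Thus each pass at least halves $\|B\|_F$. By the norm bounds in Lemma 3.3, the algorithm stops after $O(\log(q\kappa))$ passes. At termination, (7) gives $\|\mathcal O(Y)-\mathcal G^{-1}(C)\|_F\le2\delta\|C\|_F$. The claim follows since $2\delta\|\mathcal G\|\le1/2$. ∎

Say that a task *has exponent* $\tau$ if, for every $\zeta>0$, instances of order $n$ and bound $\kappa$ can be solved in $O(n^\tau(n\kappa)^\zeta)$ operations. For (4) and (5), bound $\kappa$ means that $\|W_i^{\pm1}\|$ and $\|F^{\pm1}\|$ are at most $\kappa$. For search directions it means that the entries of the data and of $x$, and the norms of $S^{\pm1}$, $Z^{\pm1}$ and $(\mathcal A^*\mathcal A)^{-1}$, are at most $\kappa$.

**Theorem 3.5** Let $\tau\ge\omega$. If one of the following tasks has exponent $\tau$, then all of them do.

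- (a) Halving the residual for structured operators, for each fixed $K$.
- (b) Halving the residual for $DY-YD+UYV=C$ with $D$ diagonal.
- (c) Halving the residual for $W_1XW_1+W_2XW_2+W_3XW_3=C$ on $\mathbb S^n$, with $W_i\succ0$.
- (d) Computing an admissible direction for Problem I at points of $\Omega$ with $ZS=\nu I$.
- (e) The same for Problem II.
- (f) Computing an admissible direction for structured semidefinite programs, for each fixed $K$, at all points with $S,Z\succ0$.

**Remark** The model problems cannot be shortened. With two terms in (c), one congruence diagonalizes both matrices, and $O(n^3)$ operations suffice. With only one of the blocks in Problem II, the normal operator is a product of explicitly invertible factors. Note also that (d) and (e) concern routines that work at every such point. Nothing is claimed about the points visited from a particular starting point.

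**Proof** Lemma 3.4 shows that (d) and (e) each imply (a). Indeed, the $O(\log(q\kappa))$ instances have order $q^{1+o(1)}$ and bound $(q\kappa)^{O(1)}$, and the other work is $q^{\omega+o(1)}$ per pass.

A routine for (c), called with right-hand side $\hat B$, halves the residual in the $(1,2)$ block. It can therefore replace steps 4 and 5, with $\lambda=1$ in step 6. Hence (c) implies (a).

A routine for (b) and $O(\log(q\kappa))$ refinements give $\mathcal M^{-1}\mathcal O^*(C)$ within $\delta\|C\|_F$, with $\delta$ as in step 1. By Lemma 3.2, (b) implies (a).

Conversely, (b) is a special case of (a). So is (c), after extending (4) to $\mathbb R^{n\times n}$ and symmetrizing the result. Tasks (d) and (e) are special cases of (f).

It remains to show that (a) implies (f). Take $R=S^{-1/2}$ and

$$\Delta S=\mathcal A(\Delta x)+F_p,\qquad \Delta Z=\sigma\nu S^{-1}-Z-\operatorname{sym}(Z\Delta SS^{-1}).$$

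Then $e_p=e_c=0$. Up to sign, $e_d$ is the residual of

$$\mathcal A^*\operatorname{sym}\big(Z\mathcal A(\Delta x)S^{-1}\big)=\mathcal A^*\big(\sigma\nu S^{-1}-\operatorname{sym}(ZF_pS^{-1})\big)-c .$$

The operator on the left is self-adjoint with eigenvalues at least $\kappa^{-3}$. Extended by the identity on $\mathcal X^\perp$, it is structured. The right-hand side has norm at most $(q\kappa)^{O(1)}$, and $\nu\ge\kappa^{-2}$. Hence $O(\log(q\kappa))$ halvings give an admissible direction. ∎

**Corollary 3.6** Assume that one of (a)–(f) has exponent $\tau\ge\omega$, and let $\zeta>0$. Let $G$ be a nonsingular matrix with $N$ nonzeros, all of modulus at most $\kappa$, and $\|G^{-1}\|\le\kappa$. Then $Gx=b$ can be solved to relative residual $\varepsilon\le1/2$ in

$$O\big(N^{\tau/2}(N\kappa)^\zeta\log(1/\varepsilon)\big)$$

operations.

**Proof** The padded matrix is structured of order $O(\sqrt N)$. Apply (a) and iterative refinement. ∎

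**Remark** Conjugate gradients on $\mathcal G^*\mathcal G$ terminate in $q^2$ steps, so all six tasks have exponent $\omega+2$. Unless sparse systems admit an exponent below two, the best common exponent therefore lies in $[4,\omega+2]$.

A direct method that reduces the normal operator to triangular form normally also yields its determinant. For determinants there is a lower bound from an established hypothesis. The *$k$-cycle hypothesis* [1] states that for every $c>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in a directed graph with $N$ edges in time $O(N^{2-c})$.

**Theorem 3.7** Let $\tau\ge\omega$, and let $\mathcal N$ be one of the families (4) and (5). Assume that for every fixed $b$, the number $\ln\det\mathcal N$ can be computed within $n^{-b}$ in time $n^{\tau+o(1)}$, for rational data with $b\log_2n$ bits and bound $n^b$. Then for every fixed $k$, a randomized algorithm detects directed $k$-cycles in time $N^{\tau/2+o(1)}$. In particular, the $k$-cycle hypothesis implies $\tau\ge4$.

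**Proof** Use color coding [10]. Color the vertices independently and uniformly from $\mathbb Z_k$, and keep the edges along which the color increases by one. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of repetitions suffices.

Let $A$ be the adjacency matrix of the remaining graph, with isolated vertices deleted. There are no closed walks of positive length below $k$, and those of length $k$ are cycles. Put $\xi=1/(8N^{k+1})$ and $\mathcal G=I-\xi A$. After padding, $\mathcal G$ is structured of order $O(\sqrt N)$ with bound 2, and

$$-\ln\det\mathcal G=\sum_{j\ge k}\frac{\xi^j}{j}\operatorname{Tr}A^j,\qquad 0\le\operatorname{Tr}A^j\le N^j .$$

If a $k$-cycle survives, this is at least $\xi^k$. Otherwise it is at most $2(\xi N)^{k+1}=\xi^k/4$.

Apply Lemma 3.3 with $\delta=\xi^k/4$. The construction uses integer parameters of size $N^{O(1)}$, so its output has rational entries with $O(\log N)$ bits. Here the constants depend on $k$.

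Since $\mathcal N$ is split, $\det\mathcal N$ is the product of $\det\mathcal N_{12}$ and the determinants of two operators of the same family on $\mathbb S^{n/2}$. Three calls therefore give $\ln\det\mathcal N_{12}$ within $\delta$. By (7) this gives $\ln\det\mathcal G$ within $\xi^k/4$, which separates the two cases. ∎

### 3.2 Proof of Lemma 3.1

Two rules for combining programs of gain at most $g$ are needed.

*Sums.* Two programs can be run on the same input and their outputs added. The gain is at most $2g$.

*Compositions.* Any number of programs can be concatenated. If every product of consecutive computed operators has norm at most $h\ge1$, the gain is at most $g^2h$. This is because a perturbation passes through the end of one program, then through complete programs, and then through the beginning of another.

The rules will be nested to a depth that depends only on $K$, so polynomial bounds are preserved.

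**Rotating the columns.** Index rows and columns by $0,\dots,m-1$, modulo $m$. Let $\mathcal C$ rotate column $k$ downwards by $k$ places. Let $\Sigma e_i=e_{i+1}$, and let $D_t$ be the diagonal matrix whose entry $k$ is binary digit $t$ of $k$. Then $\mathcal C$ is the composition of the $\lceil\log_2m\rceil$ orthogonal maps

$$Y\mapsto Y(I-D_t)+\Sigma^{2^t}YD_t .$$

Hence $\mathcal C$ and $\mathcal C^{-1}$ have programs of length $O(\log m)$ and gain at most 4.

**Entrywise products.** By Behrend's theorem [2] there are $m\le q\,2^{O(\sqrt{\log q})}$ and distinct integers $s_0,\dots,s_{q-1}\in[0,m/2)$ such that

$$s_a+s_b=2s_c\quad\Longrightarrow\quad a=b=c.\tag{8}$$

They can be found in $m^{1+o(1)}$ operations by grouping digit vectors according to their Euclidean length. Both sides of the equation in (8) lie in $[0,m)$, so (8) also holds modulo $m$.

Let $M\in\mathbb R^{q\times q}$. Let $\Pi$ be the projector onto the first $q$ coordinates of $\mathbb R^m$. Define $J_1e_a=e_{s_a}$ and $J_2e_a=e_{2s_a}$ for $a<q$, and $J_1e_a=J_2e_a=0$ otherwise. Define $\hat M\in\mathbb R^{m\times m}$ by

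$$\hat M_{k+2s_a,\ k+s_a}=M_{ak},\qquad 0\le a,k<q,$$

with zeros elsewhere. These positions are distinct, since the difference of the two indices determines $a$, and then $k$ is determined. We claim that

$$X\ \mapsto\ J_2^T\,\mathcal C^{-1}\big(\hat M\,\mathcal C(J_1X\Pi)\big)\tag{9}$$

computes the entrywise product $M\odot X$.

The output vanishes outside the leading $q\times q$ corner. For $c,k<q$, its entry $(c,k)$ is

$$\sum_{a<q}\hat M_{k+2s_c,\ k+s_a}X_{ak}.$$

A term can be nonzero only if $2s_c-s_a\equiv s_b$ for some $b$. By (8) this forces $a=c$, and that term equals $M_{ck}X_{ck}$. This proves the claim.

Since $\|\hat M\|\le\|M\|_F$, the program (9) has length $O(\log q)$ and gain at most $(2+\|M\|_F)^{O(1)}$.

**Routing.** Index the entries of a $q\times q$ matrix by $u\in\{0,1\}^d$, $d=2\log_2q$, using the binary digits of the row and column. For a map $f$ from this set to itself, put $(\mathcal E_fX)_u=X_{f(u)}$. Products of such operators are again of this form, and $\|\mathcal E_f\|\le q$.

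Call $f$ a *switch* if there is a coordinate $t$ such that, for all $u$, the points $f(u)$ and $u$ differ at most in coordinate $t$. For a switch,

$$\mathcal E_fX=M'\odot X+M\odot(UXV),\qquad \mathcal E_f^*X=M'\odot X+U(M\odot X)V .$$

Here $M,M'$ are complementary zero-one matrices. One of $U,V$ is the permutation that flips the digit, and the other is the identity. By (9), both operators have programs of length $O(\log q)$ and gain $q^{O(1)}$.

Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ switches [5], and these can be found in $O(d2^d)$ operations [14].

Now let $f$ be arbitrary. Start with all points active. Within each fiber of $f$, pair the active points, leaving at most one unpaired. Let $\phi$ send the second point of each pair to the first and fix all other points. Then $f=f\circ\phi$. Deactivate the second points and repeat. After $d$ rounds, $f$ is injective on the active points. Hence

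$$f=\pi\circ\phi_d\circ\dots\circ\phi_1$$

for a permutation $\pi$. Each $\phi_i$ merges disjoint pairs and is therefore conjugate by a permutation to a switch. Thus $f$ is a composition of $O(d^2)$ switches. The composition rule with $h=q$ gives programs for $\mathcal E_f$ and $\mathcal E_f^*$ of length $O(\log^3q)$ and gain $q^{O(1)}$.

**Atoms.** List the nonzeros of a sparse atom as $q^2$ triples, adding zero values if necessary. Let triple $u$ have row $f(u)$, column $g(u)$ and value $M_u$. The atom is then

$$X\mapsto\mathcal E_f^*(M\odot\mathcal E_gX),$$

and so it has a program of the required kind. An atom $X\mapsto UXV$ is a single step. Combining the $K$ atoms by the two rules completes the construction. Its cost is $m^2$ times a power of $\log q$, which is $q^{2+o(1)}$. ∎

### 3.3 Proof of Lemma 3.2

The following perturbation bound is used here and in the next section. Subscripts refer to an orthogonal decomposition $E_0\oplus E_1$ of a space of dimension $p$.

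**Lemma 3.8** Let $\mathcal M=(0\oplus\mathcal D)+\mathcal K$, and let $\mathcal T$ act on $E_0$. Assume $\Lambda\ge1$, $\theta\ge6\Lambda^3$ and

$$\|\mathcal K\|\le\Lambda,\qquad\|\mathcal T^{-1}\|\le\Lambda,\qquad\|\mathcal K_{00}-\mathcal T\|\le\Lambda/\theta,\qquad\|\mathcal D^{-1}\|\le1/\theta .$$

Then $\|\mathcal M^{-1}\|\le4\Lambda$ and

$$\|(\mathcal M^{-1})_{00}-\mathcal T^{-1}\|\le\frac{6\Lambda^4}\theta,\qquad\big|\ln|\det\mathcal M|-\ln|\det\mathcal D\det\mathcal T|\big|\le\frac{6p\Lambda^3}\theta .$$

**Proof** We have $\mathcal M_{11}=\mathcal D(I+\mathcal D^{-1}\mathcal K_{11})$ with $\|\mathcal D^{-1}\mathcal K_{11}\|\le\Lambda/\theta\le1/2$. Hence $\|\mathcal M_{11}^{-1}\|\le2/\theta$.

The Schur complement $\mathcal R=\mathcal K_{00}-\mathcal K_{01}\mathcal M_{11}^{-1}\mathcal K_{10}$ satisfies $\|\mathcal R-\mathcal T\|\le3\Lambda^2/\theta$. Thus $\|\mathcal T^{-1}\mathcal R-I\|\le3\Lambda^3/\theta\le1/2$ and $\|\mathcal R^{-1}\|\le2\Lambda$. The bound for $(\mathcal M^{-1})_{00}=\mathcal R^{-1}$ follows.

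In the block triangular factorization of $\mathcal M$, the two unit triangular factors have inverses of norm at most $1+2\Lambda/\theta\le4/3$. This gives $\|\mathcal M^{-1}\|\le4\Lambda$.

Finally, $\det\mathcal M=\det\mathcal M_{11}\det\mathcal R$. Now use that $|\ln\det(I+E)|\le2r\|E\|$ for $E$ of order $r$ with $\|E\|\le1/2$. ∎

By padding $\mathcal G$ with an identity block, which adds one atom, we may assume that $q$ is a power of two. Take the program of Lemma 3.1 and add $X-\Pi X\Pi$ to its output. The new program, of length $T$, computes $\hat{\mathcal G}=\mathcal G\oplus I$ on $\mathbb R^{m\times m}$.

Define $\mathcal T(X_0,\dots,X_T)=(C_0,\dots,C_T)$ by

$$C_0=X_T,\qquad C_t=X_t-\sum_{s<t}U_{ts}X_sV_{ts},\quad t\ge1 .$$

The equations with $t\ge1$ give

$$X_t=\Phi_{t0}X_0+\sum_{1\le s\le t}\Phi_{ts}C_s .$$

This is a unit triangular change of variables. Since $\Phi_{T0}=\hat{\mathcal G}$, the remaining equation becomes

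$$C_0=\hat{\mathcal G}(X_0)+\sum_{s\ge1}\Phi_{Ts}C_s .$$

Consequently $\det\mathcal T=\det\mathcal G$ and $\|\mathcal T^{-1}\|\le(q\kappa)^{O(1)}$. Moreover, the block of $\mathcal T^{-1}$ that maps $C_0$ to $X_0$ is $\hat{\mathcal G}^{-1}$.

Each unknown occurs at most once in each equation, so we can write $C_t=\sum_{s=0}^T\hat U_{ts}X_s\hat V_{ts}$. Let $U$ have block $(t,s)$ equal to $\hat U_{ts}$, and let $V$ have block $(s,t)$ equal to $\hat V_{ts}$. Their order is $\mu=(T+1)m$. Put

$$D=\theta\operatorname{diag}(0,I_m,2I_m,\dots,TI_m).$$

Let $E_0$ be the block diagonal matrices and $\mathcal K(Y)=UYV$. For $Y=\operatorname{diag}(X_0,\dots,X_T)$, the diagonal blocks of $UYV$ are $C_0,\dots,C_T$. Thus $\mathcal K_{00}=\mathcal T$.

The map $Y\mapsto DY-YD$ multiplies block $(s,t)$ by $\theta(s-t)$. It therefore has the form $0\oplus\mathcal D$ with $\|\mathcal D^{-1}\|\le1/\theta$. Lemma 3.8 applies with $\Lambda=(q\kappa)^{O(1)}$. Taking $\theta=\lceil6\mu^2\Lambda^4/\delta\rceil$ proves the lemma, with

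$$a=m^2\sum_{s\ne t}\ln(\theta|s-t|).\qquad∎$$

### 3.4 Proof of Lemma 3.3

Apply Lemma 3.2 with accuracy $\delta/4$. We first rewrite (6) as a one-term equation whose unknown has nine diagonal blocks. With blocks of order $\mu$, put

$$L_1=\begin{bmatrix}D\\I\\I\end{bmatrix},\qquad L_2=\begin{bmatrix}-I\\-I\\0\end{bmatrix},\qquad L_3=\begin{bmatrix}U\\0\\-I\end{bmatrix},$$

$$Q_1=\begin{bmatrix}I&I&I\end{bmatrix},\qquad Q_2=\begin{bmatrix}D&I&0\end{bmatrix},\qquad Q_3=\begin{bmatrix}V&0&I\end{bmatrix}.$$

For $s=4,\dots,9$, choose block unit vectors $L_s$ and $Q_s$ so that the products $L_sY_sQ_s$ place $Y_4,\dots,Y_9$ in the six off-diagonal positions of a $3\times3$ block matrix. Let $L=[L_1\ \cdots\ L_9]$, and let $Q$ be the $Q_s$ stacked vertically. On the space $E_0$ of matrices $Y=\operatorname{diag}(Y_1,\dots,Y_9)$, define

$$\mathcal B(Y)=LYQ\in\mathbb R^{3\mu\times3\mu}.$$

The diagonal blocks of $\mathcal B(Y)$ are

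$$C_1=DY_1-Y_2D+UY_3V,\qquad C_2=Y_1-Y_2,\qquad C_3=Y_1-Y_3 .$$

Hence $C_1=\mathcal M(Y_1)+C_2D-UC_3V$. Each off-diagonal block is one of $Y_4,\dots,Y_9$ plus a linear function of $Y_1,Y_2,Y_3$. By back substitution, $\mathcal B$ is bijective, $\|\mathcal B^{\pm1}\|\le\Gamma^{O(1)}$, and

$$\det(\mathcal B^*\mathcal B)=(\det\mathcal M)^2.\tag{10}$$

Define $\mathcal I(C)=\mathcal B^*\operatorname{diag}(\mathcal O^*C,0,0)\in E_0$, where $\mathcal O^*C$ has order $\mu$. Then

$$\mathcal O(\mathcal B^*\mathcal B)^{-1}\mathcal I=\mathcal O\mathcal M^{-1}\mathcal O^*.\tag{11}$$

Next, diagonal weights are used to force the unknown into $E_0$. For a new integer $\theta\ge1$, let $\Theta=\operatorname{diag}(\theta^2I_\mu,\theta^4I_\mu,\dots,\theta^{18}I_\mu)$. With $n=18\mu$, put

$$W_1=\operatorname{diag}(\Theta,\ \Theta^{-1}/\theta),\qquad W_2=\operatorname{diag}(\Theta^{-1},\ \Theta/\theta),$$

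$$W_3=\operatorname{diag}(L^TL+I/\theta,\ \ QQ^T+I/\theta),$$

$$W_4=\operatorname{diag}(\Theta^{-1},\ \Theta^{-1}/\theta),\qquad F=-\operatorname{diag}(\Theta,\Theta).$$

For both problems,

$$\mathcal N_{12}(Y)=(L^TL+I/\theta)\,Y\,(QQ^T+I/\theta)+[\,w_{st}Y_{st}\,]_{s,t=1}^9 ,$$

where

$$w_{st}=\frac{\theta^{2(s-t)}+\theta^{2(t-s)}+\iota}{\theta},$$

with $\iota=0$ in Problem I and $\iota=2$ in Problem II. In the latter case this follows from $w_{st}=(\theta^{2s}+\theta^{2t})^2\theta^{-2s-2t-1}$. In both cases $w_{ss}\le4/\theta$, and $w_{st}\ge\theta$ for $s\ne t$.

Let $\mathcal D$ multiply the off-diagonal blocks by $w_{st}$, and put $\mathcal K=\mathcal N_{12}-(0\oplus\mathcal D)$. The compression of $Y\mapsto L^TLYQQ^T$ to $E_0$ is $\mathcal T=\mathcal B^*\mathcal B$. Choose $\Lambda=\Gamma^{O(1)}$, independent of $\theta$, so that

$$\Lambda\ge\max\big\{4+(\|L\|^2+1)(\|Q\|^2+1),\ \|\mathcal B^{-1}\|^2\big\}.$$

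Then $\|\mathcal K\|\le\Lambda$, $\|\mathcal K_{00}-\mathcal T\|\le\Lambda/\theta$ and $\|\mathcal I\|\le\Lambda$.

Take $\theta=\lceil12(9\mu)^2\Lambda^5/\delta\rceil$. Lemma 3.8 gives $\|\mathcal N_{12}^{-1}\|\le4\Lambda$. Together with (10) and (11), it also gives

$$\|\mathcal O\mathcal N_{12}^{-1}\mathcal I-\mathcal O\mathcal M^{-1}\mathcal O^*\|\le\frac\delta2,$$

$$\Big|\ln\det\mathcal N_{12}-2\ln|\det\mathcal M|-\mu^2\sum_{s\ne t}\ln w_{st}\Big|\le\frac\delta2 .$$

Combining these with Lemma 3.2 proves (7), with $a'=2a+\mu^2\sum_{s\ne t}\ln w_{st}$.

Since there are only nine blocks, all eigenvalues of the $W_i$ and of $-F$ lie in $[\theta^{-19},\theta^{19}]$, and $\theta\le\Gamma^{O(1)}$. Forming $W_3$ and applying $\mathcal I$ each take a fixed number of matrix products. ∎

## References

[1] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *Proc. ICALP*, 2019.

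[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32, 1946.

[3] R. H. Bartels and G. W. Stewart. Solution of the matrix equation $AX+XB=C$. *Comm. ACM*, 15, 1972.

[4] S. Bellavia and S. Pieraccini. Convergence analysis of an inexact infeasible interior point method for semidefinite programming. *Comput. Optim. Appl.*, 29:289–313, 2004.

[5] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[6] H.-M. Chiu and R. Y. Zhang. Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming. arXiv:2407.14013, 2024.

[7] I. M. Gelfand and V. A. Ponomarev. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. *Funct. Anal. Appl.*, 3, 1969.

[8] J. Gillberg and A. Hansson. Polynomial complexity for a Nesterov-Todd potential-reduction method with inexact search directions. In *Proc. IEEE Conference on Decision and Control*, 2003.

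[9] J. Harju and A. Hansson. An inexact interior-point method for semi-definite programming, a description and convergence proof. Report LiTH-ISY-R-2819, Linköpings universitet, 2007.

[10] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 42, 1995.

[11] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017.

[12] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In *Proc. ITCS*, 2018.

[13] D. Palitta, C. E. Powell and V. Simoncini. A class of low-rank short recurrences for nonsymmetric linear matrix equations. arXiv:2605.01276, 2026.

[14] D. C. Opferman and N. T. Tsao-Wu. On a class of rearrangeable switching networks, part I: control algorithm. *Bell Syst. Tech. J.*, 50, 1971.

[15] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

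[16] V. Simoncini. Computational methods for linear matrix equations. *SIAM Review*, 58, 2016.

[17] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.

[18] C. D. Thompson. Generalized connection networks for parallel processor intercommunication. *IEEE Trans. Computers*, C-27, 1978.

[19] L. Vandenberghe and S. Boyd. A primal-dual potential reduction method for problems involving matrix inequalities. *Math. Programming*, 69:205–236, 1995.

[20] L. Vandenberghe, V. Balakrishnan, R. Wallin, A. Hansson and T. Roh. Interior-point algorithms for semidefinite programming problems derived from the KYP lemma. In *Positive Polynomials in Control*. Springer, 2005.
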